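# When Do We Need to Verify Step by Step? Combination Locks Characterize Online Outcome Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Under coverage conditions, outcome supervision can replace process supervision when the outcome is a sum of per-step rewards. The verifiers used in reasoning tasks are rarely sums: they read a solution and return a verdict. This paper determines which verifiers with bounded memory permit sample-efficient online reinforcement learning from verdicts alone.

The answer is given by the verifier's *lock number* $k$, the length of the longest combination lock embedded in it. Consider horizon $H$, a pass/fail verifier with $W$ memory states, unknown stochastic dynamics with coverability $C$, and a realizable model class $\mathcal M$. We show that $(2HWC/\varepsilon)^{O(k)}\log|\mathcal M|$ episodes suffice to find an $\varepsilon$-optimal policy. For *every* verifier, $(C/10\varepsilon)^k$ episodes are necessary in the worst case. Hence, for verifiers with polynomially many memory states, *polynomial sample complexity is possible without process supervision if and only if the lock number is bounded*. The main tool is a change of trajectory measure lemma that needs no additivity and is proved by splicing policies together. We also obtain an online transformation from outcome to process supervision, a polynomial-versus-exponential dichotomy for finite automata, and the exact exponent $k$ under deterministic transitions.

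## 1 Introduction

A learner solving a multi-step problem can be graded in two ways (Uesato et al., 2022; Lightman et al., 2023):

- *Outcome supervision:* it receives one verdict on its finished attempt.
- *Process supervision:* it receives a label for each step of the attempt.

Step labels are much more expensive, so it matters when they can be dispensed with.

Jia, Rakhlin and Xie (2025) showed that offline, when the outcome is the sum of the step rewards, dropping step labels costs only a polynomial factor in the horizon. They asked for an online counterpart of their outcome-to-process transformation. Chen, Jia, Rakhlin and Xie (2025) gave an online algorithm under coverability, again for sums. Ren and Xie (2026) then studied nonlinear outcomes offline. They proved an exponential lower bound for the outcome "every step succeeds," and gave sufficient conditions for tractability.

These results do not locate the boundary between easy and hard outcomes. Online, one obstruction is familiar. A *combination lock* rewards a single sequence of choices and answers every other sequence identically, so the learner can only guess. One might expect many further obstructions. An outcome can mask some steps, couple distant ones, and leave the labels unidentifiable. Under stochastic dynamics, the learner cannot even replay a trajectory with one step changed.

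We show that, for verifiers with bounded memory, locks are the only obstruction.

### 1.1 Our Results

1. **A characterization (Section 3.1).** For every pass/fail verifier, the exponent of the online sample complexity equals its lock number up to an absolute constant factor. With process supervision the exponent is an absolute constant. The upper bound allows unknown stochastic dynamics, general value function approximation, and even an unknown verifier.
2. **An online outcome-to-process transformation (Section 3.4).** From outcomes alone, one can learn a step labeler that induces the right outcomes under all policies at once. It can then supply labels to any online algorithm that expects them. We determine the exponent of this task up to a constant factor, which answers the question of Jia et al. (2025) for bounded-memory verifiers.

We make three further contributions:

1. A *Splicing Lemma* (Lemma 5) changes the trajectory measure for non-additive outcomes.
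2. A finite-state verifier is either polynomially learnable or exponentially hard. It is hard exactly when it admits a mistake that can be made anywhere and is never repaired (Section 4.1).
3. Under known deterministic transitions, the exponent is exactly the lock number and memory plays no role (Section 4.2). Under stochastic transitions, the memory assumption cannot be dropped (Section 4.3).

All results concern the number of episodes, not running time.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and denote concatenation by juxtaposition. Constants in $O(\cdot)$ are absolute, except in Section 4.1, where they depend on the automaton. Throughout, $\varepsilon,\delta\in(0,1/2)$.

## 2 Background

We describe the environment (Section 2.1), the two kinds of feedback (Section 2.2), and the parameters in our bounds (Section 2.3).

### 2.1 Markov Decision Processes

The state space consists of finite disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ and a terminal state $s_{H+1}=\bot$. No bound depends on its size. Each nonterminal state has a finite nonempty set of actions, which may vary with the state. An episode starts at $s_1\sim\rho$ and moves by $s_{h+1}\sim P^\star(\cdot\mid s_h,a_h)$, producing a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$.

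Policies may be randomized and may depend on the history. We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for probability and expectation under $\pi$, and $d^\pi(s,a)$ for the probability of visiting $(s,a)$.

### 2.2 Outcome Supervision and Process Supervision

A *labeler* $r$ assigns to each state-action pair in layer $h$ a label from an alphabet $\Sigma_h$. Let $r(\tau)$ be the word of labels along $\tau$. A *verifier* is a map $\sigma:\Sigma_1\times\dots\times\Sigma_H\to\mathcal O$ into a finite set of outcomes. The true labeler $r^\star$ is unknown, and the outcome of an episode is $f^\star(\tau)=\sigma(r^\star(\tau))$. Given a known utility $u:\mathcal O\to[0,1]$, the objective is
$$J(\pi)=\mathbb E_\pi[u(f^\star(\tau))].$$
A verifier is *pass/fail* if $\mathcal O=\{0,1\}$ and $u(o)=o$. Then $J(\pi)$ is the probability of acceptance.

The learner chooses a policy for each episode, adaptively.

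- Under process supervision it observes $\tau$ and $r^\star(\tau)$.
- Under outcome supervision it observes $\tau$ and $f^\star(\tau)$.

A *model class* $\mathcal M$ is a known finite set of pairs $(P,r)$ containing $(P^\star,r^\star)$. A learner is *$\varepsilon$-successful* if, with probability at least $2/3$, it outputs $\widehat\pi$ with $J(\widehat\pi)\ge\max_\pi J(\pi)-\varepsilon$.

### 2.3 Coverability, Width, and Combination Locks

**Coverability.** We assume a known bound $C$ on the coverability of Xie et al. (2023), in its cumulative reachability form:
$$\max_{h\in[H]}\ \sum_{s\in\mathcal S_h}\sum_a\max_\pi d^\pi(s,a)\le C.$$
This condition concerns single state-action pairs in the true environment.

**Width.** A function $F$ on words of length $H$ has *width* $W$ if it can be computed in one pass with $W$ memory states. That is, there are maps $\phi_h$ and $\psi$ with
$$m_1=1,\qquad m_{h+1}=\phi_h(m_h,y_h)\in[W],\qquad F(y)=\psi(m_{H+1}).$$
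Every verifier on finite alphabets has finite width. Polynomial width corresponds to $O(\log H)$ bits of memory.

**Definition (Combination lock).** A *$k$-lock* of $F$ consists of a partition of $[H]$ into $k$ consecutive nonempty blocks, two words $w_i^0,w_i^1$ on each block $i$, and a *background* outcome $\bar o$, such that for $c\in\{0,1\}^k$,
$$F(w_1^{c_1}\cdots w_k^{c_k})\ne\bar o\quad\Longleftrightarrow\quad c=(1,\dots,1).$$
We call $w_1^1\cdots w_k^1$ the *top word*. The *lock number* $k(F)$ is the largest $k$ for which $F$ has a $k$-lock with $u(\bar o)<\max u$. The *two-sided lock number* $\bar k(F)$ allows any background. Each is zero if there is no such lock.

For a pass/fail verifier, $k(\sigma)$ is the size of the largest AND obtained by restricting $\sigma$ to two alternatives per block. The definitions also apply to functions of trajectories, viewed as words of state-action pairs. The width and lock numbers of $\sigma\circ r$ are at most those of $\sigma$.

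The following examples have binary labels and are verified in Appendix C.

| Outcome | Width | Lock number |
|---|---|---|
| Sum of the labels | $H+1$ | $1$ |
| Whether the sum is divisible by 3 | $3$ | $2$ |
| Output of a reversible automaton with $W$ states | $W$ | at most $W-1$ |
| Whether at least $t$ steps are correct | $t+1$ | $t$ |
| Whether all steps are correct | $2$ | $H$ |
| Which group of $L$ steps contains the first error | $H/L+1$ | $L$ |

## 3 Outcome and Process Supervision: Separated Only by Locks

### 3.1 Learning a Policy from Outcomes

We prove the upper bound under a value-based assumption modeled on Chen et al. (2025). It is weaker than having a model class.

A *hypothesis* $\theta=(\phi,\psi,Q)$ has a memory update $\phi(m,s,a)\in[W]$ and a readout $\psi$, which define a width-$W$ outcome function $f_\theta$ on trajectories. It also has a function $Q(s,m,a)\in[0,1]$. Put $V(s,m)=\max_aQ(s,m,a)$ and $V(\bot,m)=u(\psi(m))$, and define
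$$(\mathcal T_m\theta)(s,a)=\mathbb E_{s'\sim P^\star(\cdot\mid s,a)}V\big(s',\phi(m,s,a)\big),\qquad v(\theta)=\mathbb E_{s_1\sim\rho}V(s_1,1).$$
Call $\theta$ *exact* if $Q(\cdot,m,\cdot)=\mathcal T_m\theta$ for every $m$. By dynamic programming, an exact hypothesis satisfies $v(\theta)=\max_\pi\mathbb E_\pi[u(f_\theta(\tau))]$.

**Assumption 1 (Realizability and completeness).** The learner has a finite class $\mathcal F$ of hypotheses that contains an exact $\theta^\star$ with $f_{\theta^\star}=f^\star$. It also has a finite class $\mathcal G$ of $[0,1]$-valued functions that contains $\mathcal T_m\theta$ for all $\theta\in\mathcal F$ and $m\in[W]$.

A model class and a width-$W$ verifier give Assumption 1 with $|\mathcal F|\le|\mathcal M|$ and $|\mathcal G|\le W|\mathcal M|^2$. Take the optimal $Q$-function of each model, and its backups under each model's kernel.

**Splicing.** A *controller* chooses its action from the current state and a memory in $[W]$, and updates the memory from the state and action. The controller $\pi_\theta$ updates by $\phi$ and acts greedily for $Q$. As a policy, a controller starts with memory $1$, but it can also be started at any step with any memory.

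For a nonempty finite library $\Lambda$ of controllers, the *spliced policy* $\mu_\Lambda$ acts as follows.

- It draws $T$ uniformly among the subsets of $\{2,\dots,H\}$ of size at most $2k$.
- At step $1$ and at each step in $T$, it draws a fresh uniform pair $(\lambda,m)\in\Lambda\times[W]$ and hands control to $\lambda$ with memory $m$.

Executing $\mu_\Lambda$ requires no resets and no knowledge of the dynamics.

---

**Algorithm 1: Optimism with Splicing**

**Input:** classes $\mathcal F,\mathcal G$ and parameters $k,N,n,\beta$.

1. Run $n$ arbitrary episodes. For each $\theta$, let $\widehat v(\theta)$ be the average of $V(s_1,1)$ over their initial states. Set $\mathcal F_0=\mathcal F$ and $\Lambda_0=\emptyset$.
2. For $t=1,\dots,N$:
   - Choose $\theta_t\in\arg\max_{\theta\in\mathcal F_{t-1}}\widehat v(\theta)$. Set $\pi_t=\pi_{\theta_t}$ and $\Lambda_t=\Lambda_{t-1}\cup\{\pi_t\}$.
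   - Collect $n$ episodes with $\mu_{\Lambda_t}$. Summing over them, let
   $$L_{\theta,h,m}(g)=\sum\big(g(s_h,a_h)-V(s_{h+1},\phi(m,s_h,a_h))\big)^2.$$
   - Let $\mathcal F_t$ consist of the $\theta\in\mathcal F_{t-1}$ for which $f_\theta$ matches all $n$ outcomes and, for all $h$ and $m$,
   $$L_{\theta,h,m}\big(Q(\cdot,m,\cdot)\big)\le\min_{g\in\mathcal G}L_{\theta,h,m}(g)+18\beta.\tag{1}$$

**Output:** the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_N$.

---

**Theorem 1.** *Suppose Assumption 1 holds and every $f_\theta$ has lock number at most $k$, where $k\ge1$. With the parameters in Eq. (4), Algorithm 1 uses at most*
$$\left(\frac{2HWC}{\varepsilon}\right)^{O(k)}\log\frac{|\mathcal F||\mathcal G|}{\delta}$$
*episodes. With probability at least $1-\delta$, its output satisfies $\max_\pi J(\pi)-J(\widehat\pi)\le\varepsilon$.*

The proofs for this section are in Appendix A.

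Theorem 1 does not mention labels, so different hypotheses may use different verifiers. For token-level generation, one can take the state to be the prompt and the position, leaving all dependence on the prefix to the hidden memory. Then $C$ is the vocabulary size.

Noisy verdicts can also be handled. Suppose the outcomes are numbers in $[0,1]$ at mutual distance at least $c$, and the learner sees a $[0,1]$-valued variable with conditional mean $f^\star(\tau)$. Replacing exact matching by a least-squares test multiplies the bound by $c^{-2}$.

**Statistical Efficiency.** The lock number must appear in the exponent for each individual verifier.

**Theorem 2.** *Suppose $\sigma$ has a $k$-lock whose top word has utility $1$ and whose background has utility $0$. Let $C\ge2$, $\varepsilon\le1/20$ and $d\in\mathbb N$. There is an MDP with known deterministic transitions and coverability at most $C$, and a model class with $\log|\mathcal M|\le dk\log(C/\varepsilon)$, with the following property. Any outcome-supervised learner that is $\varepsilon$-successful on all of $\mathcal M$ needs at least*
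$$\frac d{16\varepsilon}\left(\frac C{10\varepsilon}\right)^k$$
*episodes.*

For a nonconstant pass/fail verifier, this applies with $k=k(\sigma)$. For a general nonconstant verifier, it applies with $k=\bar k(\sigma)$ and an indicator utility. Step labels remove the dependence on locks entirely.

**Proposition 3.** *Under process supervision, $(2HWC/\varepsilon)^{O(1)}\log(2|\mathcal M|)$ episodes suffice for $\varepsilon$-success with any verifier of width $W$.*

Together, these results give the characterization.

**Corollary 4.** *Let $(\sigma_H)_{H\ge1}$ be pass/fail verifiers whose width is polynomial in $H$. Under process supervision, the worst-case sample complexity is polynomial in $H$, $C$, $1/\varepsilon$ and $\log|\mathcal M|$. Under outcome supervision, it is polynomial in these quantities if and only if $\sup_Hk(\sigma_H)<\infty$.*

The theorems also quantify partial verification. Suppose success requires every step to be correct, and the work is checked once every $L$ steps. By the last row of the table, the exponent is $\Theta(L)$.

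### 3.2 Change of Trajectory Measure

The data certify a hypothesis only under $\mu_\Lambda$, whereas it must be accurate under the next optimistic policy. The two trajectory distributions may have disjoint supports. We compare them using only pairs of time steps.

Let $q_h$ be the memory of the true outcome function before step $h$. The learner never sees it, and it appears only in the analysis. Define
$$\xi_h=(s_h,q_h)\quad(1\le h\le H+1),\qquad \zeta_j=(s_{j-1},a_{j-1},\xi_j)\quad(2\le j\le H+1).$$
For $i<j$, let $p_{\lambda,m}(\zeta\mid\xi)$ be the probability that $\zeta_j=\zeta$ when the process starts from $\xi_i=\xi$ and runs controller $\lambda$ from memory $m$. The layers $i,j$ are determined by $\xi,\zeta$. Set
$$p_\Lambda(\zeta\mid\xi)=\max_{\lambda\in\Lambda,\ m\in[W]}p_{\lambda,m}(\zeta\mid\xi),\qquad p_\emptyset=0.$$
A trajectory of a controller $\pi$ is *familiar* if
$$p_{\{\pi\}}(\zeta_j\mid\xi_i)\le2\,p_\Lambda(\zeta_j\mid\xi_i)\qquad\text{for all }1\le i<j\le H+1.\tag{2}$$
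The *novelty* $\operatorname{nov}(\pi\mid\Lambda)$ is the probability under $\pi$ that (2) fails.

**Lemma 5 (Splicing Lemma).** *Let $\pi$ be a controller, let $\Lambda\neq\emptyset$, and let $\Gamma\ge H^{2k}(2W|\Lambda|)^{2k+1}$.*

*(a) For every outcome function $f$ with lock number at most $k$,*
$$\mathbb P_\pi\big(u(f(\tau))>u(f^\star(\tau))\big)\le\operatorname{nov}(\pi\mid\Lambda)+\Gamma\cdot\mathbb P_{\mu_\Lambda}\big(f(\tau)\ne f^\star(\tau)\big).$$

*(b) For every $h$ and every $[0,1]$-valued function $\Delta$,*
$$\mathbb E_\pi[\Delta(s_h,a_h)]\le\operatorname{nov}(\pi\mid\Lambda)+\sqrt{\Gamma\cdot\mathbb E_{\mu_\Lambda}[\Delta(s_h,a_h)^2]}.$$

The learner cannot compute the novelty. It does not need to, because coverability forces the novelty to be small on average.

**Lemma 6.** *For any controllers $\pi_1,\dots,\pi_N$,*
$$\sum_{t=1}^N\operatorname{nov}\big(\pi_t\mid\{\pi_1,\dots,\pi_{t-1}\}\big)\le3H^2WC\sqrt N.$$

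### 3.3 Proof Sketch of Lemma 5

**Insight I: Resampling can hold the true outcome fixed.** Take a familiar trajectory on which $f$ is too optimistic. For each time interval, draw a replacement segment from the library, conditioned to agree with the trajectory at both ends, including the hidden memory. Every set $T$ of *anchor* times now defines a hybrid trajectory, which uses replacements between consecutive anchors. All hybrids have the same true outcome. Anchoring at every step recovers the original trajectory.

**Insight II: An error that needs many anchors is a lock.** Choose a smallest $T$ whose hybrid is mispredicted by $f$. Deleting an anchor changes the hybrid only between its two neighbors, so alternate anchors can be deleted independently. By minimality, every such deletion restores the true outcome. With $2k+1$ anchors, this is a $(k+1)$-lock of $f$.

Some hybrid with at most $2k$ anchors is therefore mispredicted. The spliced policy covers such a hybrid at the cost of one factor per segment, however long the segments are.

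### 3.4 Extension to an Online Outcome-to-Process Transformation

Jia et al. (2025) fit a reward model and use it to impute step rewards. Online, the imputed labels must remain valid wherever the downstream algorithm explores. The true labels may be unidentifiable, but we can learn labels that induce the same outcomes.

**Corollary 7.** *Let $\sigma$ be a nonconstant verifier of width $W$. From $(2HWC/\varepsilon)^{O(\bar k(\sigma))}\log(|\mathcal M|/\delta)$ outcome-supervised episodes, one can find a labeler $\widehat r$ from $\mathcal M$ such that, with probability at least $1-\delta$,*
$$\sup_\pi\ \mathbb P_\pi\big(\sigma(\widehat r(\tau))\ne\sigma(r^\star(\tau))\big)\le\varepsilon.\tag{3}$$
*Suppose an online process-supervised algorithm is then run with the labels $\widehat r(s_h,a_h)$, and returns an $\varepsilon_{\mathsf{alg}}$-optimal policy for $(P^\star,\widehat r)$. Under (3), that policy is $(\varepsilon_{\mathsf{alg}}+2\varepsilon)$-optimal for the true problem, whatever the utility.*

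The exponent is optimal up to a constant factor. With known dynamics, (3) yields a $2\varepsilon$-optimal policy for every utility, so Theorem 2 applies with $k=\bar k(\sigma)$.

## 4 Sharper Results for Pass/Fail Verifiers

This section makes the characterization explicit for finite automata and examines the role of stochastic transitions. The proofs are in Appendix B.

### 4.1 A Dichotomy for Finite-State Verifiers

Fix a deterministic finite automaton, and let $\sigma_H$ be its verdict on words of length $H$. A *fatal mistake* consists of words $x,z$ and nonempty words $g,b$ of equal length such that, for all $j\ge1$ and $w_1,\dots,w_j\in\{g,b\}$,
$$x\,w_1\cdots w_j\,z\ \text{ is accepted}\quad\Longleftrightarrow\quad\text{no }w_i\text{ equals }b.$$
We require $g\neq b$. Thus $g$ is a good stretch of work, and replacing any copy of it by $b$ ruins the solution.

**Theorem 8.** *For every finite automaton, exactly one of the following holds.*

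1. *It has no fatal mistake, and $(2HC/\varepsilon)^{O(1)}\log(2|\mathcal M|)$ outcome-supervised episodes suffice.*
2. *It has a fatal mistake, and $2^{\Omega(H)}$ outcome-supervised episodes are necessary for all $H$ in an infinite arithmetic progression. This holds with $C=2$, $\varepsilon=1/20$ and $\log|\mathcal M|=O(H)$.*

### 4.2 The Exact Exponent under Deterministic Transitions

In general, Theorems 1 and 2 place the exponent of $C$ between $k$ and $4k+4$. The gap closes when only the initial state is random.

**Theorem 9.** *Let $\sigma$ be a pass/fail verifier of any width, and let $k=k(\sigma)\geq1$. If the transitions are deterministic and known, then*
$$\left\lceil\frac6\varepsilon\left(\frac{7HC}\varepsilon\right)^k\log_2(2|\mathcal M|)\right\rceil$$
*outcome-supervised episodes suffice for $\varepsilon$-success.*

This matches Theorem 2 up to a factor $(70H)^k\cdot O(k\log(C/\varepsilon))$. In particular, the powers of $C$, $1/\varepsilon$ and $\log|\mathcal M|$ are optimal for every such verifier.

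### 4.3 Lower Bound for Verifiers of Large Width

One might hope to remove the width from Theorem 1 as well. A single random transition rules this out.

**Theorem 10.** *Let $H=2n+1$. There are a pass/fail verifier with lock number at most $2$, a known MDP with coverability $2$, and a class of $2^n$ labelers for which every $\frac1{12}$-successful outcome-supervised learner needs at least $2^{n-1}-1$ episodes.*

## 5 Related Work

**Process vs. Outcome Supervision.** The closest works are Jia et al. (2025), Chen et al. (2025), and Ren and Xie (2026). The first two treat additive outcomes. Chen et al. allow real-valued step rewards, whose sums need not have bounded width, and their polynomial is smaller than ours in the additive case. Our model of a known aggregation of latent labels follows Ren and Xie. Their positive result is offline and depends on a coefficient measuring how well outcomes determine the step rewards. Ours is online, requires no identifiability, and has a converse for each verifier. Barzilai, Wolf and Basri (2026) study when gradient-based training on verifiable rewards learns compositional tasks.

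**RL with Trajectory Feedback.** Efroni, Merlis and Mannor (2021) and Chatterji et al. (2021) study additive and logistic feedback given once per episode. Finite-memory rewards are known as reward machines (Toro Icarte et al., 2022). Their labeling function is usually given to the learner, which corresponds here to process supervision.

**Exploration and Coverability.** Combination locks are classical hard instances (see Kakade, 2003), and the counting argument for Theorem 2 is standard. The new direction is that their absence suffices. The test (1) and the optimistic selection follow GOLF (Jin, Liu and Miryoosefi, 2021) and Chen et al. (2025). The latter explore by switching once to a fixed reference policy, which is a precursor of splicing. Lemma 6 adapts the cumulative reachability idea of Xie et al. (2023) to pairs of times and a hidden memory.

**Cubes, Paths, and Semigroups.** Closure under completing the last vertex of a cube also appears in the theory of algebras with few subpowers and their learnability (Idziak et al., 2010). The test paths behind Theorem 9 use the idea of the path restoration lemma of Afek et al. (2002), and the learner there uses halving (Littlestone, 1988). The Ramsey argument behind Theorem 8 is a standard device for finite semigroups.

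## 6 Conclusion

For pass/fail verifiers with polynomial width, step-by-step verification is needed for polynomial online sample complexity exactly when the verifier contains arbitrarily long combination locks. Otherwise, optimism combined with splicing learns from verdicts alone.

Three questions remain open. Under stochastic transitions, we determine the exponent only up to a constant factor. For outcomes with more than two values, our bounds match for the worst utility, and a particular utility may be easier. Finally, Algorithm 1 searches the hypothesis class, and we have not addressed when this can be done efficiently.

## References

- Y. Afek, A. Bremler-Barr, H. Kaplan, E. Cohen and M. Merritt. Restoration by path concatenation: fast recovery of MPLS paths. *Distributed Computing*, 2002.
- D. Barzilai, Y. Wolf and R. Basri. When are compositional problems learnable from verifiable rewards? arXiv:2602.07992, 2026.
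- N. Chatterji, A. Pacchiano, P. Bartlett and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*, 2021.
- F. Chen, Z. Jia, A. Rakhlin and T. Xie. Outcome-based online reinforcement learning: algorithms and fundamental limits. arXiv:2505.20268, 2025.
- Y. Efroni, N. Merlis and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.
- P. Idziak, P. Marković, R. McKenzie, M. Valeriote and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 2010.
- Z. Jia, A. Rakhlin and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv preprint, February 2025.
- C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.
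- H. Lightman et al. Let's verify step by step. arXiv:2305.20050, 2023.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
- R. Toro Icarte, T. Klassen, R. Valenzano and S. McIlraith. Reward machines: exploiting reward function structure in reinforcement learning. *JAIR*, 2022.
- J. Uesato et al. Solving math word problems with process- and outcome-based feedback. arXiv:2211.14275, 2022.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

# Appendix

## A Missing Proofs in Section 3

### A.1 Proof of the Splicing Lemma

Let $\mu_T$ be $\mu_\Lambda$ conditioned on its set of switching times being $T$. There are at most $H^{2k}$ such sets, so as measures on trajectories,
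$$\sum_{|T|\le2k}\mathbb P_{\mu_T}\le H^{2k}\,\mathbb P_{\mu_\Lambda}.$$

Let $\bar p(b\mid\xi)$ be the law of the segment $b=(s_i,a_i,\dots,a_{j-1},s_j)$ generated from $\xi_i=\xi$ by a uniform pair in $\Lambda\times[W]$. Together, $\xi$ and $b$ determine $\zeta_j$. Write $\bar p(\zeta\mid\xi)$ for its law.

Put $A=2W|\Lambda|$. An average of $W|\Lambda|$ nonnegative numbers is at least their maximum divided by $W|\Lambda|$. Hence every familiar trajectory of positive probability satisfies
$$0<p_{\{\pi\}}(\zeta_j\mid\xi_i)\le A\,\bar p(\zeta_j\mid\xi_i)\qquad\text{for all }i<j.\tag{$*$}$$

Draw $\tau$ from $\pi$. If it is familiar, draw for every $i<j$, independently given $\tau$, a segment $b_{ij}$ from $\bar p(\cdot\mid\xi_i)$ conditioned to end in the $\zeta_j$ of $\tau$. By $(*)$, this is well defined. For $T=\{t_1<\dots<t_\ell\}\subseteq\{2,\dots,H\}$, put $t_0=1$ and $t_{\ell+1}=H+1$. Joining segments at their shared states, define
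$$\tau_T=b_{t_0t_1}b_{t_1t_2}\cdots b_{t_\ell t_{\ell+1}}.$$
Call $(\xi_1,\zeta_{t_1},\dots,\zeta_{t_{\ell+1}})$ the *$T$-skeleton* of a trajectory.

**Claim 1.** *The trajectories $\tau_T$ and $\tau$ have the same $T$-skeleton, and $f^\star(\tau_T)=f^\star(\tau)$. Moreover, $\tau_{\{2,\dots,H\}}=\tau$.*

*Proof.* Both start from $\xi_1$. If they share $\xi_{t_l}$, the conditioning of $b_{t_lt_{l+1}}$ makes them share $\zeta_{t_{l+1}}$, and hence $\xi_{t_{l+1}}$. By induction they share $q_{H+1}$, which determines the true outcome. Finally, $\zeta_{h+1}$ records $(s_h,a_h,s_{h+1})$, so $b_{h,h+1}$ is step $h$ of $\tau$. ∎

**Claim 2.** *If $\tau$ is familiar and $u(f(\tau))>u(f^\star(\tau))$, then $f(\tau_T)\ne f^\star(\tau_T)$ for some $T$ with $|T|\le2k$.*

*Proof.* Let $\bar o=f^\star(\tau)$, so $u(\bar o)<\max u$. By Claim 1, every hybrid has true outcome $\bar o$, and some $T$ has $f(\tau_T)\ne\bar o$. Choose such a $T$ of minimum size, and suppose $|T|\ge2k+1$.

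Divide the steps into the $k+1$ blocks
$$[t_0,t_2),\ [t_2,t_4),\ \dots,\ [t_{2k-2},t_{2k}),\ [t_{2k},H+1).$$
For $l\in[k+1]$, deleting the anchor $t_{2l-1}$ replaces its two adjacent segments by $b_{t_{2l-2}t_{2l}}$. This changes only block $l$, and the change does not depend on which other odd-indexed anchors are deleted.

Let $w_l^1$ be the content of block $l$ with this anchor kept, and $w_l^0$ its content with the anchor deleted. The top word is $\tau_T$. Every other combination is a hybrid with fewer anchors, on which $f$ equals $\bar o$ by minimality. This is a $(k+1)$-lock with a background of non-maximal utility, a contradiction. ∎

**Claim 3.** *For every $T$ with $|T|\le 2k$ and every trajectory $\omega$,*
$$\mathbb P(\tau\text{ is familiar and }\tau_T=\omega)\le A^{|T|+1}\,\mathbb P_{\mu_T}(\omega).$$

*Proof.* Suppose the left side is positive. By Claim 1, $\omega$ shares its $T$-skeleton with a familiar trajectory, so $(*)$ holds for consecutive anchors of $\omega$.

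Given the history up to step $t_l$, the controller $\pi$ has some memory $m$. It then reaches $\zeta_{t_{l+1}}$ with probability $p_{\pi,m}(\zeta_{t_{l+1}}\mid\xi_{t_l})\le p_{\{\pi\}}(\zeta_{t_{l+1}}\mid\xi_{t_l})$. So $\tau$ has the skeleton of $\omega$ with probability at most
$$\rho(s_1)\prod_{l=0}^{\ell}A\,\bar p(\zeta_{t_{l+1}}\mid\xi_{t_l}).$$
Let $\omega_0,\dots,\omega_\ell$ be the segments of $\omega$. Given any familiar $\tau$ with this skeleton, the probability that $\tau_T=\omega$ is
$$\prod_{l=0}^{\ell}\frac{\bar p(\omega_l\mid\xi_{t_l})}{\bar p(\zeta_{t_{l+1}}\mid\xi_{t_l})}.$$
The product of the two displays is $A^{\ell+1}\rho(s_1)\prod_l\bar p(\omega_l\mid\xi_{t_l})=A^{\ell+1}\mathbb P_{\mu_T}(\omega)$. ∎

By Claims 2 and 3 and a union bound,
$$\mathbb P_\pi\big(\text{familiar},\ u(f(\tau))>u(f^\star(\tau))\big)\le A^{2k+1}\sum_{|T|\le2k}\mathbb P_{\mu_T}(f\ne f^\star)\le\Gamma\,\mathbb P_{\mu_\Lambda}(f\ne f^\star).$$
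Adding the probability of an unfamiliar trajectory proves (a).

For (b), apply $(*)$ with $(i,j)=(1,h+1)$, and sum over the pairs $(\xi_1,\zeta_{h+1})$ that record a given $(s,a)$. This gives
$$\mathbb P_\pi(\text{familiar},\ s_h=s,\ a_h=a)\le A\,d^{\mu_\emptyset}(s,a)\le\Gamma\,d^{\mu_\Lambda}(s,a),$$
where $\mu_\emptyset$ is $\mu_T$ with $T=\emptyset$. Use Cauchy–Schwarz on the familiar event and $\Delta\le1$ on its complement. ∎

### A.2 Proof of Lemma 6

Let $p_*(\zeta\mid\xi)$ be the largest probability with which any policy started at $\xi$ reaches $\zeta$. Define
$$Z_j(\xi)=\sum_{\zeta\text{ in layer }j}p_*(\zeta\mid\xi),\qquad\bar d(\xi)=\max_\pi\mathbb P_\pi(\xi_i=\xi)\quad\text{for }\xi\text{ in layer }i.$$
Coverability gives $\sum_{\xi\text{ in layer }i}\bar d(\xi)\le WC$ for each $i\le H$.

Fix $\pi$ and $i<j$. For each $\zeta$, consider following $\pi$ up to step $i$ and then maximizing the probability of $\zeta$ from $\xi_i$. This is a valid policy, because $\xi_i$ is a function of the history. Therefore
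$$\mathbb E_\pi[Z_j(\xi_i)]\le\sum_\zeta\max_{\pi'}\mathbb P_{\pi'}(\zeta_j=\zeta)\le W\sum_{s\in\mathcal S_{j-1}}\sum_{a,s'}\max_{\pi'}d^{\pi'}(s,a)\,P^\star(s'\mid s,a)\le WC.$$
There are at most $H^2$ pairs $i<j$. By Markov's inequality, under any policy,
$$\mathbb P_\pi\big(Z_j(\xi_i)>\sqrt N\text{ for some }i<j\big)\le H^2WC/\sqrt N.$$

Define the potential
$$\Phi(\Lambda)=\sum_{i<j}\ \sum_{\substack{\xi\text{ in layer }i\\ Z_j(\xi)\le\sqrt N}}\bar d(\xi)\sum_{\zeta\text{ in layer }j}p_\Lambda(\zeta\mid\xi).$$
Since $p_\Lambda\le p_*$, we have $0\le\Phi\le H^2WC\sqrt N$. Every summand is nondecreasing in $\Lambda$.

If a pair $(\xi,\zeta)$ violates (2), then $p_\Lambda(\zeta\mid\xi)<p_{\{\pi\}}(\zeta\mid\xi)/2$. Consequently
$$\mathbb P_\pi(\xi_i=\xi,\ \zeta_j=\zeta)\le\bar d(\xi)\,p_{\{\pi\}}(\zeta\mid\xi)\le2\bar d(\xi)\big(p_{\Lambda\cup\{\pi\}}(\zeta\mid\xi)-p_\Lambda(\zeta\mid\xi)\big).$$
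Summing over the violating pairs with $Z_j(\xi)\le\sqrt N$ gives
$$\operatorname{nov}(\pi\mid\Lambda)\le\frac{H^2WC}{\sqrt N}+2\big(\Phi(\Lambda\cup\{\pi\})-\Phi(\Lambda)\big).$$
The lemma follows by telescoping. ∎

### A.3 Proof of Theorem 1

Choose
$$\begin{aligned}N&=\left\lceil(12H^3WC/\varepsilon)^2\right\rceil,&\Gamma&=H^{2k}(2WN)^{2k+1},\\ \beta&=\log\big(5NHW|\mathcal F||\mathcal G|/\delta\big),&n&=\left\lceil4608\,H^2W\Gamma\beta/\varepsilon^2\right\rceil.\end{aligned}\tag{4}$$
The algorithm uses $(N+1)n$ episodes, which is within the stated bound. Up to a logarithm, this number grows with $C$ as $C^{4k+4}$.

Put $\gamma=72W\beta/n$, so that $\sqrt{\Gamma\gamma}\le\varepsilon/(8H)$. Define the Bellman error
$$\Delta_\theta(s,a)=\max_m\big|Q(s,m,a)-(\mathcal T_m\theta)(s,a)\big|\in[0,1].$$

**Claim 4.** *With probability at least $1-\delta$, the following hold.*

1. *$|\widehat v(\theta)-v(\theta)|\le\varepsilon/8$ for all $\theta\in\mathcal F$.*
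2. *Every exact hypothesis passes every test (1).*
3. *For all $t\ge1$, $\theta\in\mathcal F_t$ and $h$, we have $\mathbb P_{\mu_{\Lambda_t}}(f_\theta\ne f^\star)\le\gamma$ and $\mathbb E_{\mu_{\Lambda_t}}[\Delta_\theta(s_h,a_h)^2]\le\gamma$.*

*Proof.* By Hoeffding's inequality, item 1 fails with probability at most $2|\mathcal F|e^{-\beta}$.

Condition on the past before the episodes of round $t$, which are then i.i.d. A hypothesis whose outcome error probability exceeds $\beta/n$ matches all outcomes with probability at most $e^{-\beta}$.

Now fix $\theta,h,m$ and $g\in\mathcal G\cup\{Q(\cdot,m,\cdot)\}$. Let $e(g)=\mathbb E_{\mu_{\Lambda_t}}[(g-\mathcal T_m\theta)^2(s_h,a_h)]$. The regression target lies in $[0,1]$ and has conditional mean $\mathcal T_m\theta(s_h,a_h)$. Thus $L_{\theta,h,m}(g)-L_{\theta,h,m}(\mathcal T_m\theta)$ is a sum of $n$ independent variables in $[-1,1]$, each with mean $e(g)$ and variance at most $4e(g)$.

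Apply Bernstein's inequality with deviation $x=ne(g)/2+18\beta$, noting that $4ne(g)\le8x$. Except with probability $\exp(-x^2/(16x+4x/3))\le e^{-\beta}$,
$$L_{\theta,h,m}(g)-L_{\theta,h,m}(\mathcal T_m\theta)\ge ne(g)/2-18\beta.\tag{5}$$
All the failure probabilities above sum to at most $5NHW|\mathcal F||\mathcal G|e^{-\beta}=\delta$.

For exact $\theta$, inequality (5) over $g\in\mathcal G$ implies (1). Conversely, suppose $\theta$ passes (1). Since $\mathcal T_m\theta\in\mathcal G$, inequality (5) gives $e(Q(\cdot,m,\cdot))\le72\beta/n$. Summing over $m$ completes item 3. ∎

Work on this event. Let $m_h$ be the memory of $\pi_\theta$. Since $\pi_\theta$ is greedy, $V(s_h,m_h)=Q(s_h,m_h,a_h)$. Telescoping gives
$$v(\theta)-\mathbb E_{\pi_\theta}[u(f_\theta(\tau))]=\sum_{h=1}^H\mathbb E_{\pi_\theta}\big[Q(s_h,m_h,a_h)-(\mathcal T_{m_h}\theta)(s_h,a_h)\big].$$
Hence
$$v(\theta_t)-J(\pi_t)\le\sum_{h=1}^H\mathbb E_{\pi_t}[\Delta_{\theta_t}(s_h,a_h)]+\mathbb P_{\pi_t}\big(u(f_{\theta_t}(\tau))>u(f^\star(\tau))\big).\tag{6}$$

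For $t\ge2$, we have $\theta_t\in\mathcal F_{t-1}$. Apply Lemma 5 with the library $\Lambda_{t-1}$ to the $H+1$ terms of (6). Using item 3 and $\Gamma\gamma\le\sqrt{\Gamma\gamma}$,
$$v(\theta_t)-J(\pi_t)\le2H\Big(\operatorname{nov}(\pi_t\mid\Lambda_{t-1})+\sqrt{\Gamma\gamma}\Big).\tag{7}$$
This also holds for $t=1$, where the novelty equals $1$. By Lemma 6 and item 1,
$$\frac1N\sum_{t=1}^N\big(\widehat v(\theta_t)-J(\pi_t)\big)\le\frac\varepsilon8+\frac{6H^3WC}{\sqrt N}+\frac\varepsilon4\le\frac{7\varepsilon}8.\tag{8}$$

By item 2, $\theta^\star$ is never removed. Thus $\max_\pi J(\pi)=v(\theta^\star)\le\widehat v(\theta_t)+\varepsilon/8$ for every $t$. Combining this with (8) proves the theorem. ∎

**Noisy outcomes.** Keep a hypothesis if the squared loss of $f_\theta$ on the observed outcomes is within $18\beta$ of the minimum over $\mathcal F$. The argument for (5) shows that $f^\star$ is kept, and that every kept hypothesis has mean squared error at most $72\beta/n$. Its outcome error probability is then at most $72\beta/(nc^2)$. Multiplying $n$ by $c^{-2}$ restores item 3.

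### A.4 Proof of Theorem 2

Let $\eta=4\varepsilon$ and $K=\lfloor C/(8\varepsilon)\rfloor$. Then $K\ge5$ and $K\ge C/(10\varepsilon)$.

**Construction.** With probability $1-\eta$, the episode follows a path with no choices and fixed labels. Otherwise it starts in one of $d$ disjoint gadgets, chosen uniformly.

Each gadget has one junction at the start of each block of the lock. A junction has $K$ actions. Each action leads along its own path of single-action states to the next junction, or to $\bot$ after the last block. Each gadget has $K$ state-action pairs per layer, so the coverability is at most $1+\eta K\le C$.

Gadget $i$ has a key $\kappa_i\in[K]^k$. In block $l$, the path numbered $\kappa_{i,l}$ is labeled $w_l^1$, and all other paths are labeled $w_l^0$. This defines $K^{dk}$ labelers. An episode in gadget $i$ has utility $1$ if its choices equal $\kappa_i$. Otherwise it returns the background outcome, which has utility $0$.

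**Analysis.** Draw the keys independently and uniformly, and let the learner use $n$ episodes. Fix $i$, and run the output policy once more from gadget $i$. Condition on the other keys, the sequence of initial states, and all of the learner's randomness, including that of this last run. Let $n_i$ be the number of training episodes in gadget $i$.

Simulate the interaction with every episode in gadget $i$ returning the background. This produces $n_i+1$ guesses that do not depend on $\kappa_i$. If $\kappa_i$ is not among them, the real interaction equals the simulated one and the last run fails. Since $\mathbb E[n_i]=n\eta/d$, the output policy plays $\kappa_i$ with probability at most $(n\eta/d+1)/K^k$.

An $\varepsilon$-optimal policy plays the key with probability at least $3/4$, averaged over the gadgets. For an $\varepsilon$-successful learner, therefore, $(n\eta/d+1)/K^k\ge1/2$. As $K^k\ge4$, this gives
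$$n\ge\frac{dK^k}{4\eta}\ge\frac d{16\varepsilon}\left(\frac C{10\varepsilon}\right)^k.\qquad∎$$

### A.5 Proofs of Proposition 3 and Corollaries 4 and 7

**Proof of Proposition 3.** Run Algorithm 1 with $k=0$ on the hypotheses induced by $\mathcal M$, and discard any model that mislabels an observed step. As in Claim 4, a surviving model mislabels some step of an episode from $\mu_{\Lambda_t}$ with probability at most $\gamma$.

The last term of (6) is at most the sum over $h$ of the probability under $\pi_t$ of mislabeling step $h$. Lemma 5(b) needs no assumption on locks, and it applies to each of the resulting $2H$ terms. This gives (7), and the rest of the proof is unchanged. ∎

**Proof of Corollary 4.** The upper bounds are Proposition 3 and Theorem 1. Suppose the lock numbers are unbounded but the outcome-supervised sample complexity is bounded by a polynomial of degree $D$. Fix $H$ with $k(\sigma_H)>D$, and apply Theorem 2 with $d=1$ and $\varepsilon=1/20$. As $C\to\infty$, the polynomial grows no faster than a constant times $(C\log C)^D$, while the lower bound is at least $C^{D+1}$. This is a contradiction. ∎

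**Proof of Corollary 7.** We apply Algorithm 1 to an auxiliary problem with outcomes in $\mathcal O^2$ and utility $\mathbf 1[o\ne o']$. When the environment returns $o$, we report $(o,o)$. Every policy has auxiliary value $0$.

Hypotheses are indexed by a model $M=(P,r)\in\mathcal M$ and a second labeler $r'$ from $\mathcal M$. The outcome function of $(M,r')$ is $(\sigma\circ r,\sigma\circ r')$, and its $Q$-function is optimal under $P$. The width is at most $W^2$. A lock of the pair is a lock of at least one component, so the lock number is at most $\bar k(\sigma)$. With $M^\star=(P^\star,r^\star)$, Assumption 1 holds for the true hypothesis $(M^\star,r^\star)$, with $|\mathcal F|\le|\mathcal M|^2$ and $|\mathcal G|\le W^2|\mathcal M|^3$.

The sets $\mathcal F_t$ are nested, so $\widehat v(\theta_t)$ is nonincreasing. Eq. (8) then gives $\widehat v(\theta_N)\le7\varepsilon/8$.

Let $\widehat r$ be the second labeler of $\theta_N$. The hypothesis $(M^\star,\widehat r)$ is exact and matches all outcomes of rounds $1,\dots,N-1$. It therefore lies in $\mathcal F_{N-1}$, and
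$$\sup_\pi\mathbb P_\pi\big(\sigma(r^\star(\tau))\ne\sigma(\widehat r(\tau))\big)=v(M^\star,\widehat r)\le\widehat v(\theta_N)+\frac\varepsilon8\le\varepsilon.$$
This is (3). It implies that, for every policy and utility, the values under $r^\star$ and $\widehat r$ differ by at most $\varepsilon$. The final assertion follows. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 8

A fatal mistake gives a $j$-lock at horizon $H=|x|+j|g|+|z|$, with $x$ and $z$ absorbed into the first and last blocks. Theorem 2 with $d=1$, $C=2$ and $\varepsilon=1/20$ then gives a lower bound of $4^j$, with $\log|\mathcal M|=O(j)$.

The width is constant. By Theorem 1, it remains to show that unbounded lock numbers force a fatal mistake.

Each word induces a map on the automaton's finite state set. We compose maps from left to right. Choose $\ell\ge1$ such that the $\ell$-th power of every such map is idempotent.

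Take a $k$-lock whose top word is accepted, and number its block boundaries $0,\dots,k$. Color each pair $i<j$ by the two maps induced by $w_{i+1}^1\cdots w_j^1$ and $w_{i+1}^0\cdots w_j^0$. There are finitely many colors. For $k$ large enough, Ramsey's theorem gives $2\ell+2$ boundaries all of whose pairs have the same color $(e,d)$. Any three of these boundaries show that $ee=e$.

The chosen boundaries enclose $2\ell+1$ consecutive stretches. Write the top word as $xgz$, where $g$ spans these stretches. Obtain $b$ from $g$ by switching every block in the even-numbered stretches to its alternative $w^0$. Then $xgz$ is accepted and $xbz$ is rejected.

The word $g$ induces $e$, and $b$ induces
$$e'=(ed)^\ell e=(ede)^\ell.$$
Thus $ee'=e'e=e'e'=e'$. A nonempty concatenation of copies of $g$ and $b$ therefore induces $e$ if it contains no $b$, and $e'$ otherwise. So $(x,g,b,z)$ is a fatal mistake. ∎

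### B.2 Proof of Theorem 9

Let $L(s_1)$ be the number of state-action pairs reachable from $s_1$. Under deterministic transitions, $\max_\pi d^\pi(s,a)$ is the probability that $(s,a)$ is reachable from the initial state. Hence $\mathbb E[L(s_1)]\le HC$.

Order the actions at each state, and order paths from a common state lexicographically. A path is *canonical* if it is first among the paths with the same endpoints. Empty paths are canonical. A *test path* from $s_1$ to $\bot$ consists of at most $k$ single steps, joined to each other and to the two endpoints by canonical paths. It is determined by those steps, so there are at most $(L(s_1)+1)^k$ test paths.

**Claim 5.** *If some path from $s_1$ is accepted, then some test path is accepted.*

*Proof.* Take the first accepted path. Repeatedly cut off the shortest noncanonical prefix of what remains, until the remainder is canonical. Each piece cut off is a canonical path followed by one step. If there are at most $k$ pieces, the path is a test path.

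Otherwise, consider the first $k+1$ pieces. Replacing any nonempty subset of them by the canonical paths with the same endpoints gives an earlier path, which must be rejected. Absorbing the rest of the path into the last block, we obtain a $(k+1)$-lock, a contradiction. ∎

The learner keeps the labelers consistent with past outcomes. Given $s_1$, it plays a path accepted under more than half of them, if one exists. Otherwise it plays a uniformly random test path. After $n$ episodes, it outputs the uniform mixture of the $n$ policies it used.

Let $L=6HC/\varepsilon$. Condition on the past and on an initial state that has an accepted path and satisfies $L(s_1)\le L$.

- In the first case, a rejection removes at least half of the labelers.
- In the second case, the path is accepted with probability at least $(L+1)^{-k}$, and an acceptance removes at least half of the labelers.

In both cases, the probability of rejection is at most $(L+1)^k$ times the probability of such a halving. There are at most $\log_2|\mathcal M|$ halvings, since $r^\star$ is never removed.

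The optimal value is the probability that $s_1$ has an accepted path. The expected suboptimality of the output is therefore at most
$$\mathbb P(L(s_1)>L)+\frac{(L+1)^k\log_2|\mathcal M|}n\le\frac\varepsilon6+\frac\varepsilon6.$$
Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 10

**The verifier.** The first $2n$ labels are bits, forming $x,x'\in\mathbb F_2^n$. The last label has one of two forms.

- For $(\mathrm{check},z)$ with $z\in\mathbb F_2^n$, the verifier accepts if and only if $\langle z,x+x'\rangle=0$.
- For $(\mathrm{key},\kappa)$ with $\kappa\in\mathbb F_2^n$, it accepts if and only if $x\ne x'$ or $x=\kappa$.

Suppose there is a lock with at least three blocks whose top word is accepted. Fix all blocks after the second to their top words. This fixes the last label and leaves four words, exactly one of which is accepted.

For a check label this is impossible. The verdict is affine over $\mathbb F_2$, so the four verdicts have an even sum.

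For a key label, the three rejected words all satisfy $x=x'$. The two alternatives in each free block are distinct, and switching either block alone from $(0,0)$ preserves $x=x'$. So each free block contains positions $i$ and $n+i$ for some $i\in[n]$. Being intervals, both contain position $n$, which contradicts their disjointness. Thus the lock number is at most $2$.

**The environment.** Each of the first $2n$ layers has one state and two actions, and the label is the action. The last state has one action and is drawn independently of the past. With probability $2/3$ it is a check state with uniform $z$, labeled $(\mathrm{check},z)$. With probability $1/3$ it is a key state, which the labeler $r_\kappa$ labels $(\mathrm{key},\kappa)$. The coverability is $2$.

Playing $x\ne x'$ earns $\frac23\cdot\frac12+\frac13=\frac23$. Playing $x=x'\ne\kappa$ also earns $\frac23$, and playing $(\kappa,\kappa)$ earns $1$. So a $\frac1{12}$-optimal policy plays $(\kappa,\kappa)$ with probability at least $3/4$.

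Until the learner plays $(\kappa,\kappa)$, its observations coincide with those from a key state that simply accepts when $x\ne x'$. Draw $\kappa$ uniformly. By the simulation argument of Appendix A.4, after $n_0$ episodes the output policy plays $(\kappa,\kappa)$ with probability at most $(n_0+1)/2^n$. Success requires this to be at least $1/2$. ∎

## C Lock Numbers of the Examples in Section 2.3

Fixing a block to its top word and merging it with a neighbor turns a $k$-lock into a $(k-1)$-lock. To bound a lock number by $k$, it therefore suffices to exclude $(k+1)$-locks.

**Sums.** On two blocks, the four sums satisfy $F_{11}=F_{10}+F_{01}-F_{00}$. This excludes a 2-lock. Any nonconstant utility gives a 1-lock.

**Divisibility by 3.** The verdict is the quadratic polynomial $1-(\sum_hy_h)^2$ over $\mathbb F_3$. Its alternating sum over any three-dimensional cube vanishes, whereas a 3-lock would give $\pm1$. For $H\ge2$, the all-zero word with two switchable positions is a 2-lock.

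**Reversible automata.** Here every letter permutes the $W$ states. Suppose $k\ge W$. Among the $k+1$ words $w_1^1\cdots w_i^1w_{i+1}^0\cdots w_k^0$, two, with indices $i<j$, end in the same state. By reversibility, they are already in the same state after block $j$. Switching blocks $i+1,\dots,j$ of the top word therefore leaves its outcome unchanged, so there is no $k$-lock.

**Thresholds.** An accepted word contains $t$ ones, which meet at most $t$ blocks. Switching any other block preserves acceptance, so the lock number is at most $t$. The word $1^t0^{H-t}$ with its ones switchable gives a $t$-lock. The all-correct verifier is the case $t=H$.

**Checkpoints.** Let $L$ divide $H$. The outcome is the index of the first group of $L$ consecutive steps containing a zero, or "none." The utility is the indicator of "none."

Consider a lock with $k\ge2$ and background $j$. Each $w_i^1$ occurs in a non-top word, so the top word has no error before group $j$. Its outcome differs from $j$, so it has no error in group $j$ either. Switching any one block creates an error in group $j$. Hence every block meets that group, and $k\le L$.

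Conversely, the all-one word with its first $L$ positions switchable is an $L$-lock of the kind required by Theorem 2.
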